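# POISSON PROCESSES OF INFINITE INTENSITY, DONSKER CLASSES AND VAPNIK-CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,\mathcal A,\mu)$ be a $\sigma$-finite measure space, $T_\mu$ the Poisson process with intensity $\mu$, and $\mathcal C$ a countable class of sets of finite measure. The union of $\mathcal C$ may have infinite measure. Put $Z_\lambda=(T_{\lambda\mu}-\lambda\mu)/\lambda^{1/2}$.

(1) As $\lambda\to\infty$, $Z_\lambda$ converges in law in $\ell^\infty(\mathcal C)$ to a tight Gaussian process if and only if $T_\mu$ is a.s. bounded on $\mathcal C$ and $\mathcal C$ is a Donsker class for the normalized restriction of $\mu$ to each set of finite positive measure. Boundedness alone suffices, for every $\mu$, exactly when $\mathcal C$ is a Vapnik-Chervonenkis class.

(2) Let $\mathcal C$ have Vapnik-Chervonenkis dimension $d\ge1$, and suppose that the essential infimum $\kappa$ of $\sup_C T_\mu(C)$ is finite. Then the packing numbers of $\mathcal C$ in $L^1(\mu)$ are $O(\varepsilon^{-d-\kappa})$. The exponent is best possible for all $d$ and $\kappa$. The case $\kappa=0$ is Haussler's theorem.

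(3) For such a class and all $\lambda\ge1$,
$$E\sup_C|Z_\lambda(C)|\le K\big(M+(dM)^{1/2}\big),\qquad M=E\sup_C T_\mu(C),$$
where $K$ is an absolute constant. There is a corresponding inequality for empirical measures.

## 1. Introduction

Let $(X,\mathcal A,\mu)$ be $\sigma$-finite. We regard $T_\mu$ as a countable sum of unit masses. Its points carry labels, so that two of them are counted separately even if they have the same location. Let $W_\mu$ be the centered Gaussian process with covariance $\mu(A\cap B)$, and let
$$Z_\lambda:=(T_{\lambda\mu}-\lambda\mu)/\lambda^{1/2},\qquad\lambda>0.$$

Throughout, $\mathcal C$ is a *countable* class of measurable sets of finite measure. We write $\|f\|_{\mathcal C}:=\sup_{C\in\mathcal C}|f(C)|$, an empty supremum being $0$, and
$$\mathcal C\cap A:=\{C\cap A:C\in\mathcal C\},\quad \mathcal C\setminus A:=\{C\setminus A:C\in\mathcal C\},\quad \mathcal C_x:=\{C\in\mathcal C:x\in C\}.$$
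Extending a term of [13], call $\mathcal C$ a *$\mu$-Kac class* if the $Z_\lambda$ are a.s. bounded on $\mathcal C$ and converge in law in $\ell^\infty(\mathcal C)$, as $\lambda\to\infty$, to a tight version of $W_\mu$. Convergence in law and Donsker classes are understood as in [13].

Durst and Dudley [5, Section 4] introduce $T_\mu$ for $\sigma$-finite $\mu$. For a probability measure $P$ they prove a statement proposed by Dynkin: every $P$-Donsker class is $P$-Kac. We ask what takes the place of this theorem when $\mu$ is infinite. There is a new obstruction, since $T_\mu$ can be unbounded on a Vapnik-Chervonenkis (VC) class on which $W_\mu$ is sample continuous. Theorem 3.1 shows that, for arbitrary countable classes of sets, this is the only new obstruction. The corresponding statement for classes of functions is false.

The central limit theorems for VC classes in [1], [4] and [14] involve conditions on an envelope function, and [6] treats point processes with finitely many points. Here the envelope is the indicator of $\bigcup\mathcal C$, which may contain infinitely many points of the process. Likewise, Haussler's packing bound [8] and the inequality for rare events in [7] depend on the measure of $\bigcup\mathcal C$. Section 4 removes this dependence.

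The letter $K$ denotes absolute constants, not always the same. We will use three known facts. Let
$$\omega_\delta(f;\mathcal C):=\sup\{|f(C)-f(C')|:\ C,C'\in\mathcal C,\ \mu(C\triangle C')\le\delta\}.$$

**1.1.** *Suppose the $Z_\lambda$ are a.s. bounded on $\mathcal C$. Then $\mathcal C$ is $\mu$-Kac if and only if it is totally bounded for $\mu(C\triangle C')$ and, for all $\varepsilon>0$,*
$$\lim_{\delta\to0}\limsup_{\lambda\to\infty}\Pr\{\omega_\delta(Z_\lambda;\mathcal C)>\varepsilon\}=0.$$
*For sufficiency, any other totally bounded pseudometric may be used. If $0<\mu(X)<\infty$, then $\mathcal C$ is $\mu$-Kac if and only if it is Donsker for $\mu/\mu(X)$, and in that case $\lim_{\delta}\limsup_\lambda E\omega_\delta(Z_\lambda;\mathcal C)=0$.*

See [13, Section 1.5 and Theorem 3.5.5] and [5, Theorem 4.1]. The last assertion follows by uniform integrability, because the Poincaré inequality [9, Chapter 18] gives $\operatorname{var}\omega_\delta(Z_\lambda;\mathcal C)\le\mu(X)$.

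**1.2** (Mecke's formula [9, Chapter 4]). *For $y\in X^j$ put $\delta_y:=\delta_{y_1}+\dots+\delta_{y_j}$. For measurable $f\ge0$,*
$$E\sum_y f(y,T_\mu)=\int Ef(y,T_\mu+\delta_y)\,d\mu^j(y),$$
*where the sum is over ordered $j$-tuples of distinct points of $T_\mu$.*

**1.3.** *If $\mathcal C$ is finite, $\|\mu\|_{\mathcal C}\le\delta$, $\lambda\delta\ge1$ and $u\ge1$, then*
$$\Pr\{\|Z_\lambda\|_{\mathcal C}>2E\|Z_\lambda\|_{\mathcal C}+K\delta^{1/2}u\}\le e^{-u}.$$

Indeed, Reynaud-Bouret's concentration inequality [11] gives this with $K((\delta u)^{1/2}+u\lambda^{-1/2})$ in place of $K\delta^{1/2}u$.

## 2. When is $T_\mu$ bounded on $\mathcal C$?

Let $\kappa$ be the least integer $k\ge0$ such that $\Pr\{\|T_\mu\|_{\mathcal C}\le k\}>0$. If there is none, then $T_\mu$ is a.s. unbounded on $\mathcal C$, and we put $\kappa=\infty$. Note that $\kappa=0$ if and only if $\mu(\bigcup\mathcal C)<\infty$.

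Say that measurable sets $G_j\subset X^j$, $1\le j\le k+1$, form a *$k$-cover* of $\mathcal C$ if, for every $C\in\mathcal C$, every $y\in C^{k+1}$ has a subsequence belonging to one of the $G_j$.

**2.1. Proposition.** *For an integer $k\ge0$ the following are equivalent:*

(a) *$\kappa\le k$;*

(b) *for all $\Lambda\ge1$ and $\eta>0$ there is a set $B$ of finite measure with $\Pr\{\|T_{\Lambda\mu}\|_{\mathcal C\setminus B}>k\}<\eta$;*

(c) *$\mathcal C$ has a $k$-cover with $\mu^j(G_j)<\infty$ for all $j$.*

*If they hold, then $\|\mu\|_{\mathcal C}<\infty$, and $\|T_{\lambda\mu}\|_{\mathcal C}<\infty$ a.s. for every $\lambda$.*

Covers of this kind come from Talagrand's conjectures on positive processes, proved by Park and Pham [10]; for Poisson processes see [3]. Those results are much deeper than 2.1, but they lose a constant factor in the level $k$. We need the exact level, which an elementary count of pivotal points provides. Put
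$$\theta_k:=(k+2)^{-(k+2)}.$$

**2.2. Lemma.** *Suppose $\Pr\{\|T_\mu\|_{\mathcal C}>k\}\le\theta_k$. Then $\mathcal C$ has a $k$-cover with $\mu(G_1)\le1$ and $\mu^j(G_j)\le k+1$ for all $j$. If $k\ge1$, it can be chosen so that also*
$$\Pr\{\|T_\mu\|_{\mathcal C_x}>k-1\}\le\theta_{k-1}\quad\text{for all }x\notin G_1.$$

**Proof.** Let $r:=k+1$. Call a configuration *crowded* if some member of $\mathcal C$ contains at least $r$ of its points. Call a point of a crowded configuration *pivotal* if deleting it leaves a configuration which is not crowded. Any $r$ points lying in one member of $\mathcal C$ include all the pivotal points, so there are at most $r$ of these.

For $y\in X^j$ let $h(y)$ be the probability that $T_\mu+\delta_y$ is crowded. Thus $h(\emptyset)\le\theta_k$. Let $y^{(i)}$ be $y$ with its $i$-th term deleted. The probability that $T_\mu+\delta_y$ is crowded and all the added points are pivotal is at least $h(y)-\sum_ih(y^{(i)})$. So, by 1.2,
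$$\int\Big(h(y)-\sum_{i=1}^jh(y^{(i)})\Big)_+d\mu^j(y)\le r^j\theta_k.$$

Put $t_j:=(r+1)^j\theta_k$ and
$$G_j:=\{y\in X^j:\ h(y)>t_j,\ h(y^{(i)})\le t_{j-1}\text{ for all }i\},\qquad1\le j\le r.$$
On $G_j$ the integrand is at least $(r+1-j)t_{j-1}$. Hence $\mu(G_1)\le1$ and $\mu^j(G_j)\le r$.

If $y\in C^r$ with $C\in\mathcal C$, then $h(y)=1>t_r$. Take a shortest subsequence $z$ of $y$ such that $h(z)>t_j$, where $j$ is the length of $z$. Then $j\ge1$ and $z\in G_j$.

Finally, if $k\ge1$ and $x\notin G_1$, then $\Pr\{\|T_\mu\|_{\mathcal C_x}\ge k\}\le h(x)\le t_1\le\theta_{k-1}$. ∎

**Proof of 2.1.** Take sets $X_m\uparrow X$ of finite measure. The variables $\|T_\mu\|_{\mathcal C\setminus X_m}$ take values in $\{0,1,\dots,\infty\}$ and decrease to a limit $\kappa'$. By the zero-one law, $\kappa'$ is a.s. constant.

Clearly (a) implies $\kappa'\le k$. So does (c): by 1.2, a.s. only finitely many tuples of distinct points of $T_\mu$ belong to the $G_j$, and all their points lie in some $X_m$.

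If $\kappa'\le k$, then (b) holds. Indeed, retaining each point of $T_{\Lambda\mu}$ independently with probability $1/\Lambda$, we get
$$\Pr\{\|T_{\Lambda\mu}\|_{\mathcal C\setminus X_m}>k\}\le\Lambda^{k+1}\Pr\{\|T_\mu\|_{\mathcal C\setminus X_m}>k\}\to0.$$

Now assume (b). The event $T_\mu(B)=0$ has positive probability and is independent of the process outside $B$, which gives (a). To get (c), apply 2.2 to a suitable $\mathcal C\setminus B$ and add $B$ to $G_1$.

Also $\|T_{\Lambda\mu}\|_{\mathcal C}\le T_{\Lambda\mu}(B)+\|T_{\Lambda\mu}\|_{\mathcal C\setminus B}$, so (b) gives a.s. boundedness. Lastly, by (a), $\Pr\{T_\mu(C)\le k\}$ is bounded away from $0$ for $C\in\mathcal C$, so $\|\mu\|_{\mathcal C}<\infty$. ∎

**2.3. Examples.** (a) For a sequence of disjoint sets $A_i$, the Borel-Cantelli lemmas show that $\kappa\le k$ if and only if $\sum_i\mu(A_i)^{k+1}<\infty$.

(b) Let $\mu$ have density $(1+|x|)^{-\alpha}$ on $\mathbb R^q$, where $0<\alpha\le q$. Let $\mathcal C$ consist of the unit balls with rational centers. Then $\bigcup\mathcal C$ has infinite measure. Comparison with a lattice of disjoint unit balls, and with a lattice of larger balls, gives $\kappa=\lfloor q/\alpha\rfloor$.

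(c) Take the same measure with $q=2$ and $1<\alpha\le2$. Let $C_\varphi$, for rational $\varphi$, be the open strip of width 2 whose axis passes through $0$ at angle $\varphi$. This is a VC class. For $R\ge1$, uniformly,
$$\mu(C_\varphi\triangle C_\psi)=O(R^2|\varphi-\psi|+R^{1-\alpha}).$$
So the packing numbers are polynomial, and $W_\mu$ is sample continuous.

However, a.s. every open sector contains infinitely many points of $T_\mu$. The directions whose strips contain a given point form an open set, which includes the direction of that point. Nested intervals of directions therefore give strips with arbitrarily many points, and $\kappa=\infty$.

## 3. A limit theorem for $\sigma$-finite intensities

For $0<\mu(A)<\infty$ let $P_A:=\mu(\cdot\cap A)/\mu(A)$.

**3.1. Theorem.** *Let $\mu$ be $\sigma$-finite and let $\mathcal C$ be any countable class of sets of finite measure. Then $\mathcal C$ is $\mu$-Kac if and only if*

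(i) *$T_\mu$ is a.s. bounded on $\mathcal C$, and*

(ii) *$\mathcal C$ is a $P_A$-Donsker class for every $A$ with $0<\mu(A)<\infty$.*

By 2.1, condition (i) is equivalent to the non-random condition that 2.1(c) hold for some $k$. The main step is the following inequality. It bounds the process on the whole space by its restrictions to non-random sets of measure at most 1, uniformly in $\lambda$.

**3.2. Proposition.** *For each $k\ge0$ there is a constant $K_k$, depending only on $k$, with the following property. If $\Pr\{\|T_\mu\|_{\mathcal C}>k\}\le\theta_k$, then for all $\lambda\ge1$*
$$E\|Z_\lambda\|_{\mathcal C}\le K_k(1+L),\qquad\text{where }L:=\sup_{\mu(A)\le1}E\|Z_\lambda\|_{\mathcal C\cap A}.$$

**Proof.** By monotone convergence we may assume that $\mathcal C$ is finite. We use induction on $k$. If $k=0$, then $\mu(\bigcup\mathcal C)\le1$, and we can take $K_0=1$.

Let $k\ge1$, and let $c$ denote constants depending only on $k$. We will use the following consequence of integrating a tail bound: if $N\ge1$, $\sigma>0$ and $\Pr\{\xi>a+\sigma u\}\le Ne^{-u}$ for all $u\ge1$, then
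$$E(\xi-a)_+\le\sigma(2+\log N).\tag{1}$$

Take the $G_j$ from 2.2 and put $\mathcal D:=\mathcal C\setminus G_1$. Since $\mu(G_1)\le1$,
$$E\|Z_\lambda\|_{\mathcal C}\le L+E\|Z_\lambda\|_{\mathcal D}.\tag{2}$$
For $x\in G_1$ the class $\mathcal D_x$ is empty. For other $x$ it satisfies the hypothesis with $k-1$ in place of $k$, and its value of $L$ is no larger than that of $\mathcal C$. Thus
$$E\|Z_\lambda\|_{\mathcal D_x}\le b:=K_{k-1}(1+L)\quad\text{for all }x.\tag{3}$$
It remains to pass from the classes $\mathcal D_x$ to their union. For large sets we will choose $x$ according to $\mu$. For small sets we will choose it among the points of an independent copy of the process.

*Sets of measure greater than $1/\lambda$.* Since $\Pr\{T_\mu(C)\le k\}\ge1/2$ for all $C\in\mathcal C$, there is an $s_k\ge1$, depending only on $k$, with $\|\mu\|_{\mathcal C}\le s_k$. For each $i\ge0$ such that $\delta_i:=2^{-i}s_k>1/\lambda$, let
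$$\mathcal D^i:=\{C\in\mathcal D:\ \delta_i/2<\mu(C)\le\delta_i\}.$$

Suppose $\mathcal D^i$ is not empty. Choose members of it successively, as long as possible, so that each adds more than $\delta_i/4$ to the measure of the union of its predecessors. Let $N$ be their number and $U$ their union. Then $\mu(U)\le N\delta_i$, and
$$\mu(C\cap U)\ge\delta_i/4\quad\text{for all }C\in\mathcal D^i.$$
Let $p_i$ be the probability that a Poisson variable with mean $\delta_i/4$ exceeds $k$. The $N$ added pieces are disjoint, so
$$1/2\le\Pr\{\|T_\mu\|_{\mathcal C}\le k\}\le(1-p_i)^N.$$
Hence $N\le1/p_i\le c\,2^{i(k+1)}$.

If $\|Z_\lambda\|_{\mathcal D^i}>t$, then $\|Z_\lambda\|_{\mathcal D^i_x}>t$ for all $x$ in a subset of $U$ of measure at least $\delta_i/4$. By Fubini's theorem,
$$\Pr\{\|Z_\lambda\|_{\mathcal D^i}>t\}\le\frac4{\delta_i}\int_U\Pr\{\|Z_\lambda\|_{\mathcal D^i_x}>t\}\,d\mu(x).$$
By (3) and 1.3, the right side is at most $4Ne^{-u}$ for $t=2b+K\delta_i^{1/2}u$, $u\ge1$. So (1) gives
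$$E\max_i\|Z_\lambda\|_{\mathcal D^i}\le2b+\sum_iE(\|Z_\lambda\|_{\mathcal D^i}-2b)_+\le2b+c\sum_{i\ge0}(i+1)2^{-i/2}\le2b+c.\tag{4}$$

*Sets of measure at most $1/\lambda$.* Let $\mathcal E:=\{C\in\mathcal D:\mu(C)\le1/\lambda\}$, which we may assume is not empty. Let $T'$ and $T''$ be independent copies of $T_{\lambda\mu}$, and put
$$Y:=\sup\{T''(C):\ C\in\mathcal E,\ T'(C)>k\}.$$
Let $V$ be the set of locations occurring in those tuples of distinct points of $T'$ which belong to some $G_j$. By 1.2 and 2.2,
$$E|V|\le\sum_{j\le k+1}j\lambda^j\mu^j(G_j)\le c\lambda^{k+1}.$$
Every $C\in\mathcal E$ with $T'(C)>k$ meets $V$, so $Y\le\sup_{x\in V}\|T''\|_{\mathcal E_x}$. For fixed $x$, (3) and 1.3 with $\delta=1/\lambda$ give
$$\Pr\{\|T''\|_{\mathcal E_x}>1+2b\lambda^{1/2}+Ku\}\le e^{-u},\qquad u\ge1.$$
Since $V$ is independent of $T''$, we can apply (1) conditionally on $T'$. With Jensen's inequality this yields
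$$EY\le1+2b\lambda^{1/2}+K\big(2+\log(1+E|V|)\big)\le(2b+c)\lambda^{1/2}.$$

Next condition on $T'+T''$. Choose $C\in\mathcal E$ maximizing $(T'+T'')(C)$, and call the maximum $n$. Conditionally, $\beta:=T'(C)$ is binomial with parameters $n$ and $1/2$, and $Y\ge(n-\beta)1_{\{\beta>k\}}$. So the conditional expectation of $Y$ is at least
$$\frac n2-n2^{-n}\sum_{j\le k}\binom nj\ge\frac n2-c.$$
Thus $E\|T_{\lambda\mu}\|_{\mathcal E}\le En\le2EY+c$. On $\mathcal E$ we have $|Z_\lambda|\le\lambda^{-1/2}(T_{\lambda\mu}+1)$, so
$$E\|Z_\lambda\|_{\mathcal E}\le4b+c.\tag{5}$$

By (2), (4) and (5), $E\|Z_\lambda\|_{\mathcal C}\le L+6b+c$. This completes the induction. ∎

**Proof of 3.1.** Assume (i) and (ii). We first show that
$$\ell(\eta):=\sup_{\lambda>0}\ \sup_{\mu(A)\le\eta}E\|Z_\lambda\|_{\mathcal C\cap A}\to0\quad\text{as }\eta\to0.\tag{6}$$
If not, there are $\varepsilon>0$, sets $A_j$ with $\mu(A_j)\le2^{-j}$, and numbers $\lambda_j$ such that $E\|Z_{\lambda_j}\|_{\mathcal C\cap A_j}>2\varepsilon$.

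The set $A:=\bigcup_jA_j$ has finite positive measure. By (ii) and 1.1 there are $\delta>0$ and $\lambda_0$ such that $E\omega_\delta(Z_\lambda;\mathcal C\cap A)\le\varepsilon$ for $\lambda\ge\lambda_0$. Moreover, $\mathcal C\cap A$ has a finite $\delta$-net, say with $N$ members. Now $Z_\lambda(C\cap A_j)$ is the conditional expectation of $Z_\lambda(C\cap A)$ given the process on $A_j$. So, by Jensen's inequality,
$$E\|Z_\lambda\|_{\mathcal C\cap A_j}\le\varepsilon+N\mu(A_j)^{1/2},\qquad\lambda\ge\lambda_0.$$
For $\lambda<\lambda_0$ the left side is at most $2\lambda_0^{1/2}\mu(A_j)$. For large $j$ we have a contradiction, which proves (6).

By (i), $k:=\kappa$ is finite, and by 2.1 the $Z_\lambda$ are a.s. bounded. Given $\Lambda\ge1$, use 2.1(b) to choose $B$ of finite measure with
$$\Pr\{\|T_{\Lambda\mu}\|_{\mathcal C\setminus B}>k\}\le\theta_k.$$
For $\lambda\ge\Lambda$, apply 3.2 to the measure $\Lambda\mu$, the class $\mathcal C\setminus B$ and the parameter $\lambda/\Lambda$. The normalized process is then $\Lambda^{1/2}Z_\lambda$, and we obtain
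$$E\|Z_\lambda\|_{\mathcal C\setminus B}\le K_k\big(\Lambda^{-1/2}+\ell(1/\Lambda)\big).$$
Also $\|\mu\|_{\mathcal C\setminus B}\le s_k/\Lambda$, with $s_k$ depending only on $k$. Since $k$ does not depend on $\Lambda$, both bounds tend to $0$ as $\Lambda\to\infty$.

By (ii) and 1.1, $\mathcal C\cap B$ is totally bounded for each such $B$. Hence so is $\mathcal C$. Finally,
$$\omega_\delta(Z_\lambda;\mathcal C)\le\omega_\delta(Z_\lambda;\mathcal C\cap B)+2\|Z_\lambda\|_{\mathcal C\setminus B}.$$
Take expectations and let $\lambda\to\infty$, $\delta\to0$ and $\Lambda\to\infty$, in this order. By 1.1, $\mathcal C$ is $\mu$-Kac.

Conversely, let $\mathcal C$ be $\mu$-Kac. Total boundedness gives $\|\mu\|_{\mathcal C}<\infty$. Since $Z_1$ is bounded, (i) follows.

Fix $A$, and let $\delta\le\varepsilon^2/2$. For each pair with $\mu(C\triangle C')\le\delta$, split $Z_\lambda(C)-Z_\lambda(C')$ into the contributions of $A$ and of $X\setminus A$. The second has mean $0$ and variance at most $\delta$, so its absolute value is at most $\varepsilon$ with probability at least $1/2$. Conditioning on the process on $A$, we get
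$$\Pr\Big\{\sup_{\mu(C\triangle C')\le\delta}|Z_\lambda(C\cap A)-Z_\lambda(C'\cap A)|>2\varepsilon\Big\}\le2\Pr\{\omega_\delta(Z_\lambda;\mathcal C)>\varepsilon\}.$$
Now 1.1, applied to the restriction of $\mu$ to $A$, gives (ii). ∎

In (ii) it is not enough to test one increasing sequence of sets with union $X$. For instance, take the class of finite sets of integers and a law with $\sum_m P\{m\}^{1/2}=\infty$; see [5, Section 3].

Theorem 3.1 does not extend to uniformly bounded classes of functions. Let $A_i$, $i\ge2$, be disjoint with $\mu(A_i)=\log i$, and let $f_i:=1_{A_i}/\log i$. By Chernoff's bound and the Borel-Cantelli lemma, $\sup_i\int f_i\,dT_\mu<\infty$ a.s. The $f_i$ form a bounded VC-subgraph class, which is Donsker for every law. But $f_i\to0$ in $L^2(\mu)$, while the independent variables $W_\mu(f_i)$ have upper and lower limits $\pm2^{1/2}$ a.s. So there is no tight Gaussian limit.

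## 4. Vapnik-Chervonenkis classes in infinite measure

The *dimension* of a VC class is the largest cardinality of a set which it shatters.

**4.1. Corollary.** *A countable class $\mathcal C\subset\mathcal A$ is a VC class if and only if it is $\mu$-Kac for every $\sigma$-finite $\mu$ such that $T_\mu$ is a.s. bounded on $\mathcal C$.*

**Proof.** A countable VC class is Donsker for every law [4], so 3.1 applies. If $\mathcal C$ is not a VC class, then by [5, Theorem 2.1] it fails to be Donsker for some law $P$. By 1.1 it is not $P$-Kac, although $\|T_P\|_{\mathcal C}\le T_P(X)<\infty$. ∎

In particular, on a countable VC class, boundedness of the Poisson process forces continuity of the Gaussian process. The next two theorems make this quantitative. Their proofs do not use Section 3.

Let $D(\varepsilon)$ be the supremum of the cardinalities of subclasses of $\mathcal C$ in which $\mu(C\triangle C')>\varepsilon$ whenever $C\ne C'$.

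**4.2. Theorem.** *Let $\mathcal C$ be countable, of dimension at most $d$, where $d\ge1$. If $k\ge0$ is an integer and $\Pr\{\|T_\mu\|_{\mathcal C}\le k\}\ge1/2$, then*
$$D((k+1)\varepsilon)\le(2000/\varepsilon)^{d+k},\qquad0<\varepsilon\le1.$$
*If $\kappa<\infty$, then $D(\varepsilon)=O(\varepsilon^{-d-\kappa})$ as $\varepsilon\to0$. For no $d\ge1$ and $\kappa\ge0$ can this exponent be lowered.*

**4.3. Theorem.** *Let $\mathcal C$ be countable, of dimension at most $d$, where $d\ge1$.*

(a) *With $M:=E\|T_\mu\|_{\mathcal C}$, for all $\lambda\ge1$,*
$$E\|Z_\lambda\|_{\mathcal C}\le K\big(M+(dM)^{1/2}\big).$$

(b) *Let $P_n$ be the empirical measures of a law $P$, and let $M_m:=E\|mP_m\|_{\mathcal C}$. Then for $1\le m\le n$,*
$$n^{1/2}E\|P_n-P\|_{\mathcal C}\le Km^{-1/2}\big(M_m+(dM_m)^{1/2}\big).$$

We use Haussler's theorem [8] in this form: if subsets of a non-empty finite set $H$ form a class of dimension at most $d$, and any two differ in at least $\eta|H|$ points, $0<\eta\le1$, then there are at most $e(d+1)(2e/\eta)^d$ of them.

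In the next two lemmas, $\mathcal F$ is a non-empty class of subsets of a finite set $S$, of dimension at most $d$, where $d\ge1$. The random set $R$ contains each point of $S$ independently with probability $p$, $0<p\le1$.

The idea is to find a small set $H$ which nearly contains many members of $\mathcal F$, as in the method of containers [2], [12]. We find it by weighting the members according to their intersections with a random set.

**4.4. Lemma.** *Suppose $\Pr\{\max_F|F\cap R|\le k\}\ge1/2$. Let $r:=k+1$ and $8p\le\varepsilon\le1$. If any two members of $\mathcal F$ differ in more than $\varepsilon r/p$ points, then $|\mathcal F|\le(2000/\varepsilon)^{d+k}$.*

**Proof.** Put $w:=1+256/\varepsilon$, and for $A\subset S$ let
$$\Phi(A):=\sum_{F\in\mathcal F}w^{|F\cap A|}.$$
Write $R=R'\cup R''$, where $R'$ and $R''$ are independent random sets of the same kind as $R$. Their parameters $p'$ and $p''$ are given by $p''=p/(4r)$ and $(1-p')(1-p'')=1-p$. Given $R$, each of its points is missing from $R'$ with probability $(p-p')/p\le1/(4r)$.

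Condition on a value of $R$ with $\max_F|F\cap R|\le k$. The terms of $\Phi(R)$ for which $F\cap R\ne F\cap R'$ have expected sum at most $\Phi(R)/4$. So $\Phi(R')\ge\Phi(R)/2$ with conditional probability at least $1/2$. Thus
$$\Pr\{\max_F|F\cap R'|\le k,\ \Phi(R)\le2\Phi(R')\}\ge1/4.$$
By independence we can fix a value $R_0$ of $R'$ such that
$$\max_F|F\cap R_0|\le k,\qquad\Pr\{\Phi(R_0\cup R'')\le2\Phi(R_0)\}\ge1/4.$$

Define a law on $\mathcal F$ by $\pi\{F\}:=w^{|F\cap R_0|}/\Phi(R_0)$. Then $\pi\{F\}\le w^k/|\mathcal F|$. For $x\in S\setminus R_0$ let
$$f(x):=\pi\{F:x\in F\},\qquad g(x):=\min\big(1,(w-1)f(x)\big).$$
Since $w^j\ge1+(w-1)j$ for integers $j\ge0$,
$$\Phi(R_0\cup R'')/\Phi(R_0)\ge1+Y,\qquad\text{where }Y:=\sum_{x\in R''\setminus R_0}g(x).$$
Hence $\Pr\{Y\le1\}\ge1/4$, and
$$\frac1{4e}\le Ee^{-Y}\le\exp\Big(-(1-e^{-1})p''\sum_{x\notin R_0}g(x)\Big).$$
It follows that $\sum_{x\notin R_0}g(x)\le4/p''=16r/p$.

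Let $H:=\{x\notin R_0:g(x)=1\}$. Then $|H|\le16r/p$, and
$$\sum_F\pi\{F\}\,|F\setminus(H\cup R_0)|=\sum_{x\notin H\cup R_0}f(x)\le\frac{16r}{p(w-1)}=\frac{\varepsilon r}{16p}.$$
Also $|F\cap R_0|\le k\le\varepsilon r/(8p)$ for all $F$. By Markov's inequality, the class
$$\mathcal F_0:=\{F\in\mathcal F:\ |F\setminus H|\le\varepsilon r/(4p)\}$$
has $\pi(\mathcal F_0)\ge1/2$. Therefore $|\mathcal F|\le2w^k|\mathcal F_0|$.

Any two members of $\mathcal F_0$ differ in more than $\varepsilon r/(2p)\ge\varepsilon|H|/32$ points of $H$. If $H$ is empty, this means that $|\mathcal F_0|=1$. Otherwise Haussler's theorem applies. In either case
$$|\mathcal F|\le2(257/\varepsilon)^k\,e(d+1)(64e/\varepsilon)^d\le(2000/\varepsilon)^{d+k}.\qquad∎$$

**Proof of 4.2.** Take a finite subclass of $\mathcal C$ whose mutual distances exceed $(k+1)\varepsilon$. Partition its union into the atoms of the algebra which it generates. For $h>0$, replace each atom $A$ by $\lfloor\mu(A)/h\rfloor$ points. This produces a class $\mathcal F$ of dimension at most $d$ on a finite set.

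Put $p:=1-e^{-h}$. The numbers of points of $R$ in the different atoms are independent, and each is stochastically dominated by the corresponding $T_\mu(A)$. So the probability hypothesis of 4.4 holds. As $h\to0$, we have $p|F\triangle F'|\to\mu(C\triangle C')$ for corresponding pairs. Thus 4.4 applies for small $h$, and proves the first assertion.

If $\kappa<\infty$, choose by 2.1(b) a set $B$ of finite measure with $\Pr\{\|T_\mu\|_{\mathcal C\setminus B}>\kappa\}<1/4$. Choose $0<t\le1$ with $t\mu(B)\le1/4$. Then $\Pr\{\|T_{t\mu}\|_{\mathcal C}\le\kappa\}\ge1/2$. The first assertion, applied to $t\mu$, gives the second.

For the last assertion, fix $d\ge1$ and $k\ge0$. Take disjoint sets $A_i$, $i\ge1$, with
$$\mu(A_i)=\big(i\log^2(i+1)\big)^{-1/(k+1)}.$$
Adjoin $d-1$ disjoint copies of $[0,1]$ with Lebesgue measure. Let each member of $\mathcal C$ be the union of one $A_i$ and an initial segment, with rational endpoint, of each copy.

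This class has dimension $d$. By 2.3(a) and 2.1(b), it has $\kappa=k$. The number of $i$ with $\mu(A_i)>\varepsilon$ is of order $\varepsilon^{-k-1}/\log^2(1/\varepsilon)$. So $D(\varepsilon)$ is at least of order $\varepsilon^{-d-k}/\log^2(1/\varepsilon)$. ∎

**4.5. Lemma.** *Let $a:=E\max_F|F\cap R|$, and let $e_x$, $x\in S$, be independent symmetric signs. Then*
$$E\max_{F\in\mathcal F}\Big|\sum_{x\in F}e_x\Big|\le Kp^{-1/2}\big(a+(da)^{1/2}\big).$$

**Proof.** Suppose first that $a<1/2$, and let $N:=|\bigcup\mathcal F|$. Then $(1-p)^N\ge1-a$, so $pN\le2a$. The usual bound $K(dN)^{1/2}$, obtained from Haussler's theorem by chaining, gives the result.

Now let $a\ge1/2$, $k:=\lfloor2a\rfloor$ and $r:=k+1$. Then $2a<r\le4a$, and Markov's inequality gives the probability hypothesis of 4.4. Each $F$ has at most $a/p$ points, which settles the case $p>1/8$.

If $p\le1/8$, let $J\ge0$ be the largest integer with $4^{-J}\ge8p$. For $0\le j\le J$ take a maximal subclass $\mathcal N_j$ whose members differ pairwise in more than $4^{-j}r/p$ points. By 4.4,
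$$\log(2|\mathcal N_j|)\le K(d+k)(j+1).$$
Every $F$ differs from some member of $\mathcal N_J$ in at most $32r$ points.

Link each member of $\mathcal N_j$, $j\ge1$, to a nearest member of $\mathcal N_{j-1}$, and link each member of $\mathcal N_0$ to $\emptyset$. There are $|\mathcal N_j|$ links at level $j$, and the two ends of each differ in at most $4^{1-j}r/p$ points. By the maximal inequality for finitely many subgaussian variables, the expectation to be estimated is at most
$$32r+K\sum_{j\ge0}2^{-j}\big(r(d+k)(j+1)/p\big)^{1/2}\le Kp^{-1/2}\big(a+(da)^{1/2}\big).\qquad∎$$

**Proof of 4.3.** By monotone convergence, assume that $\mathcal C$ is finite.

(a) Let $T'$ and $T''$ be independent copies of $T_{\lambda\mu}$. By Jensen's inequality,
$$\lambda^{1/2}E\|Z_\lambda\|_{\mathcal C}\le E\|T'-T''\|_{\mathcal C}.$$
Let $S$ be the finite set of labelled points of $T'+T''$ in $\bigcup\mathcal C$. Given $S$, the measure $T'-T''$ puts independent symmetric signs on these points. Apply 4.5 to the traces of $\mathcal C$ on $S$, with $p=1/(2\lambda)$. Unconditionally, $R$ is a Poisson process with intensity $\mu$ on $\bigcup\mathcal C$. So $Ea=M$, and Jensen's inequality gives (a).

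(b) Let $X_1,\dots,X_n$ be the sample. By symmetrization,
$$nE\|P_n-P\|_{\mathcal C}\le2E\Big\|\sum_{i\le n}e_i\delta_{X_i}\Big\|_{\mathcal C}.$$
Apply 4.5 conditionally on the sample, with $S=\{1,\dots,n\}$ and $p=m/n$. Dividing $R$ into blocks of at most $m$ indices, we find that
$$Ea\le M_m\,E\lceil|R|/m\rceil\le2M_m.$$
Jensen's inequality gives (b). ∎

Both terms in 4.3(a) are needed, even in the limit $\lambda\to\infty$. For all subsets of $d$ atoms, each of mass $M/d$, the expectation $E\|W_\mu\|_{\mathcal C}$ is of order $(dM)^{1/2}$. For $\lceil e^t\rceil$ disjoint sets of measure $t\ge1$ we have $d=1$, while $M$ and $E\|W_\mu\|_{\mathcal C}$ are both of order $t$.

For $m=1$, part (b) reduces to the known bound $K(dP(\bigcup\mathcal C))^{1/2}$ for rare events (compare [7]). Larger values of $m$ can give much more. Suppose $\mathcal C$ is a finite partition of $X$ with $P(A_i)=\sigma^2i^{-2/3}$. Then $P(\bigcup\mathcal C)=1$. But for $m=\lceil\sigma^{-2}\rceil$, counting the pairs of observations which fall in a common cell shows that $M_m\le K$. So (b) gives the bound $K\sigma$ for all $n\ge m$.
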